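# Min-Max Fairness from the Name of the Worst-Off Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Active sampling for min-max fairness asks one question after each update: which group is worst off? We study how many retrainings of a black-box learner are needed when the answer to this question is the only feedback. Known methods need a number polynomial in $1/\varepsilon$ to come within $\varepsilon$ of the min-max loss. We show that $(g\log\frac1\varepsilon)^{O(\log\log(g/\varepsilon))}$ retrainings suffice for $g$ groups. The bound holds in every dimension, under a regularity condition satisfied by linear regression and by regularized logistic regression. Under this condition, when $g$ is a fixed power of $\log\frac1\varepsilon$, the complexity is $(\log\frac1\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$. For linear regression with $d$ features we also prove a polynomial bound, $O(g^2d^2\log\frac{gd}\varepsilon)$.

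## 1 Introduction

A model is min-max fair if its largest loss over a collection of groups is as small as possible (Martinez et al., 2020; Diana et al., 2021). Abernethy et al. (2022) proposed a simple route to such a model: find the group that is currently worst off, give it more data, and update. The part of their scheme that allocates data never sees a loss value. It only hears the name of a group.

This is useful when the work is split among three parties. A *trainer* fits a model to weighted data. An *auditor* holds the validation data and does not disclose per-group losses. A *curator* chooses the weights. Algorithm 1 shows the resulting protocol, whose expensive step is retraining. We ask:

> *How many retrainings does a curator need if it only hears the name of the worst-off group?*

**Algorithm 1** Reweighting with names as the only feedback

1. **for** $t=1,\dots,T$:
2. &emsp; The curator chooses positive weights for the $g$ groups.
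3. &emsp; The trainer computes a minimizer $\theta_t$ of the weighted loss.
4. &emsp; The auditor evaluates $\theta_t$ and tells the curator one name $i_t$.
5. The curator selects one of the trained models, or a weighted average of them.

Two benchmarks frame the question. Adding weight to each named group is a Frank–Wolfe method on the dual problem. It needs $O(1/\varepsilon)$ retrainings for strongly convex Lipschitz losses (Jaggi, 2013; Bach, 2015). A curator who sees all the losses can run a cutting-plane method, whose cost is logarithmic in $1/\varepsilon$. For $g\ge3$, however, a name does not give a cutting plane through the current weights. It excludes only a cone, which can be very narrow.

We show that names are almost as good as numbers, and that a gap remains.

- Theorem 1 gives a curator whose cost is quasi-polynomial in $g$ and $\log(1/\varepsilon)$. For linear regression, the cost depends neither on the dimension nor on the conditioning of the data. The auditor may even name any group whose loss exceeds a target, instead of the worst one.
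- Theorem 2 shows that no curator has polynomial cost under the same assumptions, even with an exact auditor. The two bounds match, up to the constant in the exponent, when $g$ is a fixed power of $\log(1/\varepsilon)$.
- Theorem 3 shows that linear regression has polynomial cost if the number of features may enter the bound.

The idea behind Theorem 1 is to skip ahead. One name justifies a tiny increase of one weight. We show that a few justified steps of length about $\eta^2$, taken from well-chosen points, can be averaged into one justified step of length $\eta$. After about $\log\log(1/\varepsilon)$ levels of this recursion, the step length no longer depends on $\varepsilon$.

## 2 Preliminaries

There are $g\ge2$ groups, and $v_i(\theta)$ is the expected loss of the model $\theta\in\mathbb R^d$ on group $i$. The expectation may be over a population or a fixed sample. A regularizer is included in every $v_i$, which does not change who is worst off. Let
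$$\mathrm{OPT}=\inf_\theta\max_i v_i(\theta).$$
A model $\theta$ is *$\varepsilon$-fair* if $\max_iv_i(\theta)\le \mathrm{OPT}+\varepsilon$.

We write $\Delta_g$ for the probability simplex, $e_i$ for the standard basis vectors, and $\circ$ for the entrywise product. For weights $\mathbf n\in(0,\infty)^g$, let $|\mathbf n|=\sum_i n_i$ and
$$\Phi(\mathbf n)=\min_\theta\sum_i n_iv_i(\theta).$$
The trainer returns a minimizer $\theta(\mathbf n)$.

**Assumption 1.** Each $v_i$ is convex and nonnegative, the minimum defining $\Phi$ is attained, and $\mathrm{OPT}\le1$.

It follows that $\Phi$ is nondecreasing and that $0\le\Phi(\mathbf n)\le|\mathbf n|\,\mathrm{OPT}$.

Suppose that each weight $n_i$ grows by a fraction $y_i\ge0$. The *gain from retraining* is
$$\mathrm{Gain}(\mathbf n,y)=\sum_i n_i(1+y_i)\,v_i(\theta(\mathbf n))-\Phi(\mathbf n\circ(\mathbf 1+y)).$$

**Assumption 2 ($\kappa$-regularity).** A number $\kappa\ge1$ is known with the following property. For every $\mathbf n$ there is a matrix $H\succeq0$ such that
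$$\big|\mathrm{Gain}(\mathbf n,y)-y^\top Hy\big|\le\kappa\|y\|_1\;y^\top Hy\qquad\text{whenever }y\ge0\text{ and }\kappa\|y\|_1\le\tfrac12 .$$

The matrix $H$ is unknown and may be singular. The following lemma is proved in Appendix B.

**Lemma 1.**

(a) Nonnegative quadratic losses are $1$-regular. This covers least squares and ridge regression.

(b) Suppose that each $v_i$ is $C^2$ and $\mu$-strongly convex, and that $\nabla^2v_i(\theta')\preceq e^{M\|\theta-\theta'\|_2}\nabla^2v_i(\theta)$ for all $\theta,\theta'$. Suppose also that $\|\nabla v_i(\theta(\mathbf n))\|_2\le G$ for all $\mathbf n$. Then one can take $\kappa=1+2GM/\mu$. In particular, logistic regression with features in the unit ball and penalty $\frac\mu2\|\theta\|_2^2$ is $(1+4/\mu)$-regular.

## 3 Algorithms and Analysis

Throughout, $0<\varepsilon\le\frac12$, and cost means the number of retrainings. Both upper bounds hold for an arbitrary auditor. They bound the losses of whichever groups were named, and fairness follows when those groups are the badly served ones.

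### 3.1 Recursive Reweighting

The recursion uses the following lemma to decide where to look. It is an instance of the "ellipsoid against hope" method (see Section 4), and we include the proof.

**Lemma 2.** Let $0<\delta\le1$ and $m=\lceil\frac32g(g+3)\ln(5/\delta)\rceil$. One can adaptively choose points $p_1,\dots,p_m\in\Delta_g$, each answered by an arbitrary $w_s\in\Delta_g$, and then choose $\alpha\in\Delta_m$, so that
$$\Big\|\sum_s\alpha_s(w_s-p_s)\Big\|_1\le\delta,\qquad\sum_s\alpha_s\,p_s^\top H(p_s-w_s)\le\delta\quad\text{for all }0\preceq H\preceq I.\tag{1}$$

*Proof.* Let $\mathcal K_0=\{(a,H):\|a\|_\infty\le1,\ 0\preceq H\preceq I\}$, a convex body of dimension $D=g(g+3)/2$. Round $s$ defines the linear function
$$\ell_s(a,H)=\langle a-Hp_s,\,w_s-p_s\rangle,$$
and $|\ell_s|\le4$ on $\mathcal K_0$.

Let $z_s=(a,H)$ be the centroid of $\mathcal K_{s-1}$. Choose $p_s$ to maximize $\langle a,p\rangle-\frac12p^\top Hp$ over $\Delta_g$. First-order optimality gives $\ell_s(z_s)\le0$ for every answer. If $w_s=p_s$, the point mass at $s$ satisfies (1) and we are done. Otherwise put $\mathcal K_s=\mathcal K_{s-1}\cap\{\ell_s\ge\ell_s(z_s)\}$.

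A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). Hence $\operatorname{vol}\mathcal K_m<(\delta/5)^D\operatorname{vol}\mathcal K_0$.

Suppose some $z\in\mathcal K_0$ had $\min_s\ell_s(z)>\delta$. Then every $\ell_s$ would be nonnegative on $(1-\frac\delta5)z+\frac\delta5\mathcal K_0$. This set would lie in $\mathcal K_m$, contradicting the volume bound. By the minimax theorem, there is therefore an $\alpha$ with $\sum_s\alpha_s\ell_s\le\delta$ on $\mathcal K_0$. Taking $H=0$ gives the first part of (1), and taking $a=0$ gives the second. ∎

Algorithm 2 uses the parameters
$$N=\frac{3g}\varepsilon,\qquad J=32\kappa g\ln(2N),\qquad\delta=\frac1{JN},\qquad K=\Big\lceil\log_2\log_2\frac1\delta\Big\rceil,\qquad\eta_k=\frac{2^{-2^k}}{8\kappa}.$$
They satisfy
$$\eta_{k+1}=8\kappa\eta_k^2,\qquad\sum_{k\ge0}\eta_k\le\tfrac18,\qquad\eta_K\le\delta/8 .\tag{2}$$
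For a probability distribution $\lambda$ on the rounds, let $w(\lambda)=\sum_t\lambda(t)\,e_{i_t}\in\Delta_g$ be the induced distribution on names.

**Algorithm 2** Recursive reweighting

1. **Init:** $\mathbf n=\mathbf 1$
2. **while** $|\mathbf n|<N$:
3. &emsp; $\lambda\leftarrow\mathrm{Jump}(0,\mathbf 0)$
4. &emsp; set $\omega_t\leftarrow\eta_0\,\lambda(t)\,n_{i_t}$ for every round $t$ played in line 3
5. &emsp; $\mathbf n\leftarrow\mathbf n\circ(\mathbf 1+\eta_0\,w(\lambda))$
6. **return** $\bar\omega=\omega/\|\omega\|_1$

$\mathrm{Jump}(k,x)$:

1. **if** $k=K$: play one round with weights $\mathbf n\circ(\mathbf 1+x)$, and **return** the point mass on that round
2. **for** $s=1,\dots,m$:
3. &emsp; get $p_s$ from Lemma 2
4. &emsp; $\lambda_s\leftarrow\mathrm{Jump}(k+1,\,x+\eta_kp_s)$, and answer $w_s=w(\lambda_s)$
5. get $\alpha$ from Lemma 2, and **return** $\sum_s\alpha_s\lambda_s$

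**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\Lambda=\log_2(\kappa g/\varepsilon)$. Algorithm 2 uses at most
$$\kappa\,(g\Lambda)^{O(\log\Lambda)}$$
retrainings, where the implied constant is absolute. Whichever groups are named,
$$\sum_t\bar\omega_t\,v_{i_t}(\theta_t)\le\mathrm{OPT}+\varepsilon .$$

*Proof.* Fix one pass of the while loop. Define
$$F(x)=\Phi(\mathbf n\circ(\mathbf 1+x)),\qquad B=8\kappa|\mathbf n|,\qquad c(\lambda)=\sum_t\lambda(t)\,n_{i_t}v_{i_t}(\theta_t).$$
The curator knows neither $F$ nor $c$.

*Step 1: a local model.* By (2), every call has $x\ge0$ and $\|x\|_1\le\frac18$. Apply Assumption 2 at $\mathbf n\circ(\mathbf 1+x)$, with fractional increments $y_i/(1+x_i)\le y_i$. This gives a form $Q(y)=y^\top Hy$ with $H\succeq0$ such that
$$\big|F(x+y)-F(x)-\langle a,y\rangle+Q(y)\big|\le\kappa\|y\|_1Q(y)\tag{3}$$
for $y\ge0$ with $\kappa\|y\|_1\le\frac12$. Here $a_i=n_iv_i(\theta(\mathbf n\circ(\mathbf 1+x)))$.

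We have $a\ge0$ and $\|a\|_1\le F(x)\le2|\mathbf n|$. Since $F$ is nondecreasing, (3) with $y=e_i/(2\kappa)$ gives $H_{ii}\le4\kappa a_i$. Thus $\operatorname{tr}H\le B$, and so $H\preceq BI$.

*Step 2: every jump is justified.* We claim that the output $\lambda$ of $\mathrm{Jump}(k,x)$ satisfies
$$\frac{F(x+\eta_kw(\lambda))-F(x)}{\eta_k}\ge c(\lambda)-r_k,\qquad r_k=B\delta\Big(\frac14+5\sum_{j=k}^{K-1}\eta_j\Big)\le B\delta.\tag{4}$$

For $k=K$, let $i$ be the named group. Then $w(\lambda)=e_i$ and $c(\lambda)=a_i$. By (3), the left side of (4) is at least $a_i-2\eta_KB\ge a_i-B\delta/4$.

Now let $k<K$, and assume (4) for $k+1$. Write $\eta=\eta_k$, $\eta'=\eta_{k+1}$ and $\gamma=2\kappa\eta\le\frac18$. Apply the induction hypothesis to the call at $x+\eta p_s$, and then apply (3) to $y=\eta p_s+\eta'w_s$ and to $y=\eta p_s$:
$$
\begin{aligned}
\eta'\big(c(\lambda_s)-r_{k+1}\big)&\le F(x+\eta p_s+\eta'w_s)-F(x+\eta p_s)\\
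&\le\eta'\langle a,w_s\rangle-(1-\gamma)\,Q(\eta p_s+\eta'w_s)+(1+\gamma)\,Q(\eta p_s)\\
&\le\eta'\langle a,w_s\rangle-2(1-\gamma)\eta\eta'\,p_s^\top Hw_s+2\gamma\eta^2Q(p_s).
\end{aligned}
$$
By (2), $2\gamma\eta^2/\eta'=\eta/2$. Divide by $\eta'$ and average with the weights $\alpha_s$. With $\bar w=\sum_s\alpha_sw_s=w(\lambda)$ and $\bar p=\sum_s\alpha_sp_s$, we get
$$
\begin{aligned}
c(\lambda)-r_{k+1}&\le\langle a,\bar w\rangle-2(1-\gamma)\eta\sum_s\alpha_s\,p_s^\top Hw_s+\frac\eta2\sum_s\alpha_sQ(p_s)\\
\text{(second part of (1))}\quad&\le\langle a,\bar w\rangle-\big(\tfrac32-2\gamma\big)\eta\sum_s\alpha_sQ(p_s)+2\eta B\delta\\
\text{(Jensen, }\gamma\le\tfrac18)\quad&\le\langle a,\bar w\rangle-\tfrac54\eta\,Q(\bar p)+2\eta B\delta\\
\text{(first part of (1))}\quad&\le\langle a,\bar w\rangle-\tfrac54\eta\,Q(\bar w)+5\eta B\delta\\
\text{(by (3))}\quad&\le\frac{F(x+\eta\bar w)-F(x)}\eta+5\eta B\delta .
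\end{aligned}
$$
The fourth line uses $Q(\bar p)\ge Q(\bar w)+2\bar w^\top H(\bar p-\bar w)\ge Q(\bar w)-2B\delta$. This proves (4).

*Step 3: the number of retrainings.* Each pass multiplies $\prod_in_i$ by at least $1+\eta_0$, and $|\mathbf n|$ never exceeds $2N$. So there are at most $g\ln(2N)/\ln(1+\eta_0)\le J$ passes. Each pass plays at most $m^K$ rounds. Since $\log(1/\delta)=O(\Lambda)$, we have $m=O(g^2\Lambda)$ and $K\le\log_2\Lambda+O(1)$. This gives the stated bound on $Jm^K$.

*Step 4: summing over the passes.* Suppose a pass changes $\mathbf n$ to $\mathbf n'$. The weights $\omega_t$ it assigns sum to $|\mathbf n'|-|\mathbf n|$. Moreover $\eta_0B=|\mathbf n|/2<N/2$, so (4) with $k=0$ gives
$$\sum_{t\text{ in the pass}}\omega_tv_{i_t}(\theta_t)\le\Phi(\mathbf n')-\Phi(\mathbf n)+N\delta/2 .$$
Let $W=\|\omega\|_1$. The final weight vector has total $W+g\ge N$. Summing over the passes,
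$$\sum_t\omega_tv_{i_t}(\theta_t)\le(W+g)\,\mathrm{OPT}+\tfrac12\le W\,\mathrm{OPT}+2g .$$
Since $W\ge N-g\ge2g/\varepsilon$, dividing by $W$ completes the proof. ∎

Step 2 relies on the error in (3) being proportional to $Q$ itself. The curvature term therefore absorbs it, however ill-conditioned $H$ is.

**Corollary 1.** Each of the following takes at most $\kappa(g\Lambda)^{O(\log\Lambda)}$ retrainings.

(a) If the named group's loss is always within $\mathcal R$ of the largest loss, the average $\sum_t\bar\omega_t\theta_t$ is $(\varepsilon+\mathcal R)$-fair.

(b) If the auditor always names a worst-off group, the curator can identify a single round whose model is $\varepsilon$-fair.

(c) Suppose the auditor has a target $\tau\ge\mathrm{OPT}+\varepsilon$. It accepts a model if all losses are at most $\tau$, and otherwise names an arbitrary group with loss above $\tau$. Then some model is accepted.

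*Proof.* Part (a) follows from Theorem 1 and convexity. In (c), the named losses cannot all exceed $\tau$.

For (b), run the algorithm with accuracy $\varepsilon'=2^{-C\Lambda^2}$, and let $T$ be the number of rounds. Every term $v_{i_t}(\theta_t)-\mathrm{OPT}$ is nonnegative, so the round with the largest $\bar\omega_t$ has a $T\varepsilon'$-fair model. Theorem 1 gives $\log T=O\big((\Lambda+\log C)\log(C\Lambda)\big)$. Hence $T\varepsilon'\le\varepsilon$ for a large absolute constant $C$. Replacing $\Lambda$ by $O(\Lambda^2)$ preserves the form of the bound. ∎

**Remark 1 (Fewer levels).** For $k\le K$, the main loop can call $\mathrm{Jump}(K-k,\mathbf 0)$ and use the step $\eta_{K-k}$. There are then at most $2g\ln(2N)/\eta_{K-k}$ passes, and the total error in Step 4 is still at most $\frac12$. The cost is $O(\kappa g\Lambda)\,\delta^{-2^{1-k}}m^k$. So $\mathrm{poly}(\kappa,g)\,\varepsilon^{-\nu}$ retrainings suffice for every fixed $\nu>0$.

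### 3.2 A Lower Bound

The $\log\log(1/\varepsilon)$ in the exponent cannot be removed.

**Theorem 2.** There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$, $\Lambda_0=\log_2(1/\varepsilon)$ and $g\ge(\log_2\Lambda_0)^2$. Let the auditor name the worst-off group exactly, breaking ties by smallest index. Consider any randomized curator that uses at most
$$\min\{g,\Lambda_0\}^{\,c\log\Lambda_0}$$
retrainings. There are smooth losses in dimension $d\le g/2$, satisfying Assumptions 1 and 2 with $\kappa=2$, on which its output is $\varepsilon$-fair with probability at most $1/10$. This holds even if the output may be any convex combination of the trained models.

The proof is in Appendix A. The groups are arranged in about $\log\Lambda_0$ blocks. A block is not named until all earlier blocks have been balanced, and changing its weights unbalances the earlier blocks again.

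For $g=\Lambda_0^{\Theta(1)}$ and fixed $\kappa\ge2$, Theorems 1 and 2 show that the number of retrainings needed is $\Lambda_0^{\Theta(\log\Lambda_0)}$.

### 3.3 Linear Regression with Few Features

Since $d\le g/2$ in Theorem 2, regular losses admit no bound polynomial in $g$, $d$ and $\log(1/\varepsilon)$. Least squares does admit one.

**Theorem 3.** Let $v_i(\theta)=\mathbb E_i(Y-\langle\theta,X\rangle)^2$, where $X\in\mathbb R^d$ has finite second moments and $\mathbb E_iY^2\le1$. There is a curator with $O(g^2d^2\log(gd/\varepsilon))$ retrainings such that, whichever groups are named, some round has $v_{i_t}(\theta_t)\le\mathrm{OPT}+\varepsilon$. In particular, the auditor of Corollary 1(c) accepts a model.

*Proof.* Write $v_i(\theta)=\theta^\top\Sigma_i\theta-2\langle b_i,\theta\rangle+c_i$. Restrict to the range of $\sum_i\Sigma_i$, and change coordinates so that $\sum_i\Sigma_i=I$. This does not affect the losses of the trained models. An instance is now described by its dimension, which is at most $d$, and by $O(gd^2)$ numbers in $[-1,1]$. Also $\|b_i\|_2\le1$.

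Let $\gamma=\varepsilon/4$. For an instance $h$ and $q\in\Delta_g$, let $u^h(q)$ be the vector of losses after training with weights $(1-\gamma)q+\gamma\mathbf 1/g$. The weighted sum of the $\Sigma_i$ is at least $(\gamma/g)I$. Hence $u^h$ is continuous. For the same reason, two instances of equal dimension whose entries differ by at most $\zeta$ have loss maps differing by $O(d\zeta(g/\gamma)^3)$.

So there is a finite set $\mathcal H$ of instances, with $\ln|\mathcal H|=O(gd^2\log(gd/\varepsilon))$, that approximates every instance's loss map uniformly within $\gamma$. Let $h^\circ\in\mathcal H$ approximate the true map $u$.

Put $\tau_h=\max_q\langle q,u^h(q)\rangle$. Optimality of the trainer gives $(1-\gamma)\langle q,u(q)\rangle\le\mathrm{OPT}$, and so $\tau_{h^\circ}\le\mathrm{OPT}+3\gamma$.

The curator maintains a set $\mathcal S$, initially $\mathcal H$. Define the closed sets
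$$A_i=\Big\{q\in\Delta_g:\ \big|\{h\in\mathcal S:u_i^h(q)\le\tau_h\}\big|\ge|\mathcal S|/g\Big\}.$$
For every $q$ and $h$, some $i$ with $q_i>0$ has $u_i^h(q)\le\tau_h$. Hence every $q$ lies in some $A_i$ with $q_i>0$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets with this property have a common point $q$.

The curator plays the weights corresponding to this point and hears a name $i$. It deletes every $h$ with $u_i^h(q)\le\tau_h$, which removes at least a $1/g$ fraction of $\mathcal S$. After at most $g\ln|\mathcal H|+1$ rounds, $\mathcal S$ is empty. In the round that deletes $h^\circ$, the named group has loss at most $\tau_{h^\circ}+\gamma\le\mathrm{OPT}+\varepsilon$. ∎

## 4 Related Work

**Min-max fairness.** Martinez et al. (2020) and Diana et al. (2021) alternate between retraining and reweighting, and both use the numerical losses. The second paper proves convergence in $O(\log g/\varepsilon^2)$ retrainings. Abernethy et al. (2022) analyze a version of active sampling that takes one stochastic gradient step per name, and it needs $O(1/\varepsilon^2)$ names. Those two guarantees do not require Assumption 2.

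**Active sampling with retraining.** Shekhar et al. (2021) study data collection for a fixed risk minimizer, which is the setting closest to ours. They count samples and use confidence bounds on the losses. Their assumptions force all groups to have equal loss at the optimum. We need no such condition, but we do not study sample complexity.

**Optimization with coarse feedback.** Linearly convergent Frank–Wolfe variants (Lacoste-Julien and Jaggi, 2015) use more than the selected vertex, and their rates depend on a condition number. Comparison oracles let the algorithm choose which directional derivative to test, and thereby recover the gradient direction (Richtárik and Mahran, 2026). Our curator cannot choose the question.

Index-only feedback has been studied for linear programs (Bei et al., 2015), for games (Goldberg and Marmolejo-Cossío, 2018) and for fair division (Grebennikov et al., 2021). Those results use linear constraints or convex answer regions. Here the set of weights at which a given group is named need not be convex.

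**Sources of the techniques.** Lemma 2 follows the ellipsoid against hope method of Papadimitriou and Roughgarden (2008) and the accuracy certificates of Nemirovski et al. (2010). Its conclusion is an expected variational inequality in the sense of Zhang et al. (2025). Assumption 2 is modelled on compatibility with the logarithmic barrier (Nesterov and Nemirovskii, 1994), and the Hessian condition in Lemma 1(b) comes from Bach (2010). Counting passes by the multiplicative growth of the weights is in the style of Garg and Könemann (2007). The new step in Theorem 1 is the passage from steps of length $\eta^2$ to steps of length $\eta$.

Theorem 2 nests one search inside another, as do lower bounds for Tarski fixed points (Etessami et al., 2020); see Chen et al. (2026) for a superpolynomial bound in that setting. The fixed-point choice of a balanced query in Theorem 3 follows an idea of Chen et al. (2024).

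## 5 Discussion

**Limitations.** We count retrainings and do not bound the curator's computation. The curator may lower weights as well as raise them. Theorem 1 improves on $O(1/\varepsilon)$ only when the accuracy is high relative to the number of groups.

Two questions remain open. Our bounds do not match when $g$ is much larger than any power of $\log(1/\varepsilon)$. Also, the instances in Theorem 2 are not least squares problems, so we do not know whether linear regression has a polynomial bound that is free of the dimension.

**Contribution.** For linear and regularized logistic regression, the names of badly served groups suffice to reach min-max fairness at a cost quasi-polynomial in the number of groups and the number of digits of accuracy. Under regularity alone, this cost cannot be made polynomial.

# Appendix

## A Proof of Theorem 2

Let $r,K\ge2$ be integers, $d=rK$ and $g\ge2d$. Put $b=2^{-C_0d^2}$, where $C_0$ is a sufficiently large absolute constant. Below, $C$ denotes absolute constants that do not depend on $C_0$.

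**Proposition.** There is a random instance satisfying Assumptions 1 and 2 with $\kappa=2$ such that, for every deterministic curator with $T<r^{K-1}$ retrainings, the output is $b^{40^K}$-fair with probability at most $1/10$.

To deduce the theorem, take
$$K=\Big\lfloor\tfrac1{12}\log_2\Lambda_0\Big\rfloor,\qquad r=\Big\lfloor\frac{\min\{g,\Lambda_0^{1/4}\}}{2K}\Big\rfloor .$$
For large $\Lambda_0$ we have $C_0d^240^K\le C_0\Lambda_0^{0.95}\le\Lambda_0$, so $b^{40^K}\ge\varepsilon$. We also have $r\ge\min\{g,\Lambda_0\}^{1/8}$. Averaging over the curator's random seed gives Theorem 2.

### A.1 The instance

Split the $d$ coordinates into blocks $I_1,\dots,I_K$ of size $r$. Write $x^{>k}$ for the coordinates of $x$ in the blocks after $I_k$. Define
$$h_k=b^{40^{K-k}},\qquad\beta_1=1,\qquad\beta_{k+1}=h_k^{17}\beta_k,\qquad\pi_k(t)=h_k^7\arctan(t/h_k^7).$$
Then $h_k=h_{k+1}^{40}$ and $\beta_K\ge h_k^{18}\beta_k$. Also $|\pi_k^{(l)}|\le Ch_k^{7-7l}$ for $0\le l\le3$, and $\frac12h_k^{14}\le\pi_k'\le1$ on $[-1,1]$.

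Fix a smooth function $\chi_0\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Put $\chi(y)=\prod_l\chi_0(y_l)$. For $j\in I_k$, let
$$s_j(x)=h_k^{15}\sum_{\nu\in\mathbb Z^{r(K-k)}}\xi_{j,\nu}\;\chi\big(x^{>k}/h_k-\nu\big),$$
where the $\xi_{j,\nu}$ are independent and uniform on $[-1,1]$. For $k=K$ this is a constant $b^{15}\xi_j$.

At every $x$, one of the weights $\chi(\cdot)$ in the sum is at least $2^{-d}$. By the product form of $\chi$, the $l$-th derivative of $s_j$ along $z$ is at most $Ch_k^{15}(\|z\|_1/h_k)^l$ in absolute value, for $l\le3$.

Define
$$E(x)=\sum_k\beta_k\sum_{j\in I_k}x_j^2,\qquad P_j(x)=\beta_k\,\pi_k(x_j)\,s_j(x)\quad(j\in I_k),\qquad f=\tfrac12E-\sum_jP_j .$$
For $l\in\{2,3\}$ and $j\in I_k$, the Leibniz rule gives
$$\big|D^lP_j(x)[z,\dots,z]\big|\le C\beta_kh_k^{22}\Big(\frac{|z_j|}{h_k^7}+\frac{\|z\|_1}{h_k}\Big)^l\le Cb\big(\beta_k|z_j|^l+\beta_K\|z\|_1^l\big).$$
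Since $\beta_K\|z\|_1^2\le dE(z)$, the sum over $j$ is at most $\frac12\|z\|_1^{l-2}E(z)$. Hence, for all $x,x',z$,
$$z^\top\nabla^2f(x)z\ge\tfrac12E(z),\qquad\big|D^3f(x')[z,z,z]\big|\le\|z\|_1\,z^\top\nabla^2f(x)z .\tag{5}$$
In particular $f$ is smooth and strongly convex, so its convex conjugate $f^*$ is finite and smooth.

Let $\mathbf a_1,\dots,\mathbf a_{2d}$ list the vectors $\pm e_j$, and let $\mathbf a_i=0$ for $i>2d$. The losses are
$$v_i(\theta)=f^*(\theta)-\langle\mathbf a_i,\theta\rangle+\tfrac34 .$$
Weights $\mathbf n$ determine the *query* $x=\sum_in_i\mathbf a_i/|\mathbf n|$, which satisfies $\|x\|_1\le1$. The trained model is $\nabla f(x)$. So the auditor reveals the index and the sign of a partial derivative $\partial_jf(x)$ of largest absolute value.

*Assumption 1.* We have $|f-\frac12E|\le2db$. Hence $v_i\ge\frac34-f(\mathbf a_i)\ge0$, and $\mathrm{OPT}\le f^*(0)+\frac34\le1$.

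*Assumption 2.* By homogeneity, take $|\mathbf n|=1$. Raising the weights by fractions $y$ moves the query by
$$z=\frac{Ly}{1+\sigma},\qquad\text{where }Ly=\sum_in_iy_i(\mathbf a_i-x)\text{ and }\sigma=\langle\mathbf n,y\rangle\le\|y\|_1 .$$
Thus $\|z\|_1\le2\|y\|_1$. Conjugacy gives
$$\mathrm{Gain}(\mathbf n,y)=(1+\sigma)\big[f(x+z)-f(x)-\langle\nabla f(x),z\rangle\big].$$
By (5) and Taylor's theorem, the bracket equals $\frac12z^\top\nabla^2f(x)z$ up to a factor $1\pm\|z\|_1/3$. So Assumption 2 holds with $\kappa=2$ and $H=\frac12L^\top\nabla^2f(x)L$.

### A.2 What the auditor reveals

For $j\in I_k$, define the residual
$$\rho_j(x)=x_j-\pi_k'(x_j)\,s_j(x).$$
Its partial derivatives are at most $2$ in absolute value, and $|\rho_j|\le2$ at every query.

The derivative $\partial_jf$ involves only the random variables of blocks $1,\dots,k$. It differs from $\beta_k\rho_j$ by the terms $\partial_jP_{j'}$ with $j'\in I_{k'}$ and $k'<k$. Each of these is at most $C\beta_{k'}h_{k'}^{21}\le C\beta_Kh_{k'}^3$ in absolute value. Therefore
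$$|\partial_jf-\beta_k\rho_j|\le\beta_kh_k^{38}.\tag{6}$$

Say that a query *solves* block $k$ if $|\rho_j|\le h_k^{16}$ for all $j\in I_k$. Suppose it fails to solve a block $k<K$. By (6), some partial derivative in that block exceeds $3\beta_{k+1}$ in absolute value, while those in later blocks are at most $3\beta_{k+1}$. This proves:

> **(H)** If a query does not solve block $k$, the answer depends only on the random variables of blocks $1,\dots,k$.

Let $x^\star$ minimize $f$. By (6), $|x_j^\star|\le2h_k^{15}$ for $j\in I_k$, so $\|x^\star\|_1\le\frac12$. Since $\nabla f^*(0)=x^\star$, every $\theta$ satisfies
$$\max_iv_i(\theta)-\mathrm{OPT}\ge\|\theta\|_\infty+f^*(\theta)-f^*(0)\ge\tfrac12\|\theta\|_\infty .\tag{7}$$

### A.3 Each block multiplies the cost by $r$

For $0\le k<K$, partition the space of $x^{>k}$ into cubes of side $h_{k+1}^{39}$, called *$k$-cells*. Shift each grid uniformly at random, independently of everything else. The grids are used only in the analysis.

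A query is *near a wall* if, for some $1\le k<K$, the point $x^{>k}$ is within $\ell_\infty$-distance $h_k$ of the boundary of its $k$-cell. The run does not depend on the shifts, so the probability that some query is near a wall is at most $2TKdb$. Fix the shifts, and stop the run just before the first such query. In the stopped run, two facts hold for $1\le k<K$:

- The answer to a query in a $k$-cell $U$ involves the variable $\xi_{j,\nu}$, for $j\in I_k$, only if $h_k\nu\in U$. Call these the *variables of $U$*.
- Two queries in the same $(k-1)$-cell lie in the same $k$-cell.

Fix $1\le k<K$ and a $k$-cell $U$, and write $h=h_k$. Condition on all random variables other than those of $U$. This determines whether $U$ is visited.

Call a query *live* if it lies in $U$ and solves blocks $1,\dots,k-1$. By (H), only the answers to live queries can depend on the variables of $U$. Let $V_1,V_2,\dots$ be the $(k-1)$-cells that contain live queries, in order of their first live query. Let $x_l$ be the first live query in $V_l$.

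For $l\le r$, let $j_l$ maximize $|\rho_j(x_l)|$ over $I_k\setminus\{j_1,\dots,j_{l-1}\}$. Call step $l$ *clear* if
$$|\rho_{j_l}(x_l)|>2h^{16}\quad\text{and}\quad|\rho_{j_l}(x_l)|>|\rho_j(x_l)|+h^{30}\ \text{ for all }j\in I_k\setminus\{j_1,\dots,j_l\}.$$
On $V_l$, each residual of block $k$ varies by at most $2dh^{39}\le h^{38}$. So if step $l$ is clear, no query in $V_l$ solves block $k$. By (6), no query in $V_l$ is answered with an index from $I_k\setminus\{j_1,\dots,j_l\}$ either.

We now bound the probability that some step is not clear. Fix a sequence $\mathbf j$ of $l<r$ distinct indices in $I_k$. Simulate the run with an auditor who, at live queries, compares only the indices in $\mathbf j$ and those in earlier blocks. Let $\tilde x$ be the first live query of this simulation in its $(l+1)$-st $(k-1)$-cell, if there is one.

If steps $1,\dots,l$ of the true run are clear and produce $\mathbf j$, the two runs agree up to that point, and $x_{l+1}=\tilde x$. Moreover, $\tilde x$ is independent of the variables of $U$ that belong to indices $j\notin\mathbf j$. Given $\tilde x$, the residuals $\rho_j(\tilde x)$ for $j\in I_k\setminus\mathbf j$ are therefore independent, with densities at most
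$$\frac{2^{d-1}}{h^{15}\,\pi_k'(\tilde x_j)} .$$
This has two consequences.

- If $|\tilde x_j|\le h^7$, then $\pi_k'(\tilde x_j)\ge\frac12$. Otherwise $|\rho_j(\tilde x)|\ge h^7-h^{15}$. In both cases, $|\rho_j(\tilde x)|\le2h^{16}$ has probability at most $2^{d+2}h$.
- Since $\pi_k'\ge\frac12h^{14}$, two given residuals have absolute values within $h^{30}$ of each other with probability at most $2^{d+2}h$.

There are at most $r^r$ sequences $\mathbf j$, and at most $r^2$ single indices and pairs. So, given that $U$ is visited, some step fails to be clear with probability at most $r^{r+2}2^{d+2}b$.

For each $k$, at most $T\le2^d$ cells are visited. Summing over $k$ and $U$, the probability of a query near a wall or of a step that is not clear is at most
$$2^dK\big(2d+r^{r+2}2^{d+2}\big)\,b\le\tfrac1{20}.$$

Suppose that neither occurs. Let $N_k$ be the number of $k$-cells that contain a query solving blocks $1,\dots,k$. In each such cell, the live queries occupy more than $r$ different $(k-1)$-cells, because no query in $V_1,\dots,V_r$ solves block $k$. Different $k$-cells give different $(k-1)$-cells. Hence $N_{k-1}\ge rN_k$ for $1\le k<K$.

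Since $N_0\le T<r^{K-1}$, we get $N_{K-1}=0$. So with probability at least $19/20$, no query solves all of the blocks $1,\dots,K-1$.

### A.4 The output is not fair

Consider the run against an auditor who ignores block $K$. Its queries $x_t$ and output weights $\bar\omega_t$ are independent of the variables of block $K$. By the proof of (H) and by Section A.3, it coincides with the true run with probability at least $19/20$.

Fix $j\in I_K$. The $j$-th coordinate of $\sum_t\bar\omega_t\nabla f(x_t)$ is an affine function of $\xi_j$. Its slope has absolute value
$$\beta_Kb^{15}\sum_t\bar\omega_t\,\pi_K'(x_{t,j})\ge\tfrac12\beta_Kb^{29}.$$
So this coordinate exceeds $\beta_Kb^{30}$ in absolute value, except with probability at most $2b$. By (7), with probability at least $9/10$ the output's largest loss exceeds $\mathrm{OPT}$ by at least
$$\tfrac12\beta_Kb^{30}\ge h_1^{19}>b^{40^K}.$$
This proves the proposition. ∎

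## B Proof of Lemma 1

By homogeneity, take $|\mathbf n|=1$. Let $\theta_0=\theta(\mathbf n)$, $s=\|y\|_1$, and
$$V=\sum_in_i(1+y_i)v_i,\qquad A=\sum_in_i\nabla^2v_i(\theta_0),\qquad u=\nabla V(\theta_0)=\sum_in_iy_i\nabla v_i(\theta_0).$$
Then $\mathrm{Gain}(\mathbf n,y)=V(\theta_0)-\min V$.

In case (a), the losses are constant along the common kernel of their Hessians, and we restrict to its orthogonal complement. So $A\succ0$ in both cases. Since $u$ is linear in $y$, the quantity $Q=\frac12u^\top A^{-1}u$ is a positive semidefinite quadratic form in $y$.

(a) The Hessian of $V$ is constant and lies between $A$ and $(1+s)A$. Hence $Q/(1+s)\le\mathrm{Gain}\le Q$.

(b) We have $\|u\|_2\le sG$. Consider the ball of radius $sG/\mu$ around $\theta_0$. By strong convexity, it contains the minimizer of $V$ and the points $\theta_0-tA^{-1}u$ for $0\le t\le1$. With $\gamma=sGM/\mu$, on this ball
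$$e^{-\gamma}A\preceq\nabla^2V\preceq e^{\gamma+s}A .$$
Minimizing the resulting quadratic lower and upper bounds on $V$ gives $e^{-\gamma-s}Q\le\mathrm{Gain}\le e^\gamma Q$. If $\kappa s=s+2\gamma\le\frac12$, both factors are within $\kappa s$ of one.

The logistic loss $\ell(t)=\ln(1+e^{-t})$ satisfies $|\ell'''|\le\ell''$, which gives $M=1$. The unpenalized gradients have norm at most one. Hence $\mu\|\theta(\mathbf n)\|_2\le1$, and $G=2$. ∎
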